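# Accuracy versus iteration count for inexact Newton methods with the entropic barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear optimization over a convex body in $\mathbb R^n$ that is accessed through Newton directions of its entropic barrier, with relative error $\varepsilon$ in the local norm. De Klerk, Glineur and Taylor [*SIAM J. Optim.*, 30(3):2053–2082, 2020] showed that, for $\varepsilon\le 1/6$, a short step method reduces the bound on the optimality gap by a factor $R$ in $O(\sqrt n\ln R)$ iterations. We prove that every randomized method requesting at most $M$ directions per round needs $\Omega\big(\sqrt{n/\ln(2M/\varepsilon)}\,\ln R\big)$ rounds, provided $R\ge25$ and $\ln(2M/\varepsilon)$ is at most a small multiple of $n$. Their bound therefore has the optimal order for each fixed $\varepsilon\in(0,1/6]$. For $e^{-n/400}\le\varepsilon\le1/8$, we give a deterministic method with $O(\ln^{3/2}(1/\varepsilon))$ directions per round that takes $O\big(\sqrt{n/\ln(1/\varepsilon)}\,\ln R+\ln\ln(1/\varepsilon)\big)$ rounds. In particular, $O(\ln(nR))$ rounds of $O(n^{3/2})$ exact directions suffice.

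## 1. Introduction

We ask how many iterations an interior point method needs when it uses the entropic barrier and its Newton directions are inexact.

De Klerk, Glineur and Taylor [11, Theorem 7.2] proved that a short step method keeps its classical iteration bound under a relative error of up to $1/6$. Their application is the method of Abernethy and Hazan [1], which estimates the derivatives of the entropic barrier by sampling. For this barrier their bound is of order $\sqrt n\ln R$, whether the error is $1/6$ or $0$. This leaves open whether a better method exists, and whether more accurate directions would help.

We show that at fixed accuracy, with one direction per iteration, no method improves the order of the bound. If several directions may be requested at once, then $b$ correct digits reduce the number of rounds by a factor of order $\sqrt b$, and by no more. Corollary 5.5 gives the precise range of parameters.

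### Related work

The entropic barrier is due to Bubeck and Eldan [7], and Chewi [10] observed that its parameter is at most $n$. Badenbroek and de Klerk [3] completed the sampling analysis of the Abernethy–Hazan method.

The closest lower bound for this method is that of Kalai and Vempala [15]. They showed that about $\sqrt n$ phases are needed by annealing schemes whose densities are log-concave functions of the objective and overlap from one phase to the next. Lower bounds for path following [2, 13, 19] restrict the steps taken or the distance to the central path. We impose no such restrictions.

Our use of random constraints that must be discovered in order comes from Nemirovski's work on parallel optimization [17]. Bubeck et al. [8] refined that idea to obtain about $\sqrt n$ rounds. Their oracles depend only on a neighborhood of the query point. The entropic barrier depends on the whole body, and a relative error gives arbitrarily high absolute precision near the central path. Recent lower bounds for inexact oracles [9, 20] concern functions with Lipschitz derivatives. We know of no earlier lower bound for general methods with oracle access to the entropic barrier.

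High-order extrapolation of interior point trajectories is classical; see, e.g., [16]. Our method extrapolates the partition function and its gradient instead of the path. It uses standard estimates for analytic extrapolation, as in [12], and a zero-free region of the partition function, a device familiar from [4].

### Outline and contributions of this paper

There are two main results.

1. A lower bound for all randomized methods (Theorem 4.1). It remains valid if each query also returns approximations of the barrier value, gradient and Hessian, and an approximate Boltzmann sample.
2. A deterministic method that uses only inexact Newton directions, several per round, and whose number of rounds decreases with the accuracy (Theorem 5.4).

Section 2 collects background and defines the oracle. Section 3 constructs the hard instances, and Section 4 proves the lower bound. Section 5 presents the method and compares the two bounds.

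## 2. Preliminaries

We consider the problem $\min_{x\in K}\langle c,x\rangle$, where $K\subset\mathbb R^n$ is a convex body and $c\ne0$. The letter $C$ and the notation $O(\cdot)$ refer to absolute constants.

### 2.1. The entropic barrier

Let $A(\theta)=\ln\int_Ke^{-\langle\theta,x\rangle}dx$. The Boltzmann distribution $P_\theta$ on $K$ has density $e^{-\langle\theta,x\rangle-A(\theta)}$. The entropic barrier is $f(x)=\sup_\theta\{-\langle\theta,x\rangle-A(\theta)\}$, and we denote its gradient and Hessian by $g$ and $H$. We write $\|v\|_x=\langle v,H(x)v\rangle^{1/2}$, with dual norm $\|\cdot\|_x^*$.

We use the following facts from [7, 10]. The map $\theta\mapsto\mathbb E_\theta X$ is a bijection from $\mathbb R^n$ onto $\operatorname{int}K$. If $x=\mathbb E_\theta X$, then
$$f(x)=-\langle\theta,x\rangle-A(\theta),\qquad g(x)=-\theta,\qquad H(x)^{-1}=\operatorname{Cov}_\theta X. \tag{2.1}$$
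The function $f$ is a self-concordant barrier, and $\operatorname{Var}_\theta\langle\theta,X\rangle\le n$ for all $\theta$.

The central point $x(\eta)=\mathbb E_{\eta c}X$ minimizes $\eta\langle c,x\rangle+f(x)$. It satisfies
$$\|\eta c\|^*_{x(\eta)}\le\sqrt n,\qquad \langle c,x(\eta)\rangle-\min_{x\in K}\langle c,x\rangle\le n/\eta. \tag{2.2}$$
We call $x$ *$\rho$-close* to $x(\eta)$ if $\|x-x(\eta)\|_{x(\eta)}\le\rho$.

### 2.2. Self-concordance and log-concavity

The next inequalities are standard [18, Chapter 5]. If $r=\|y-x\|_x<1$, then $y\in\operatorname{int}K$ and
$$\begin{gathered}(1-r)\|v\|_x\le\|v\|_y\le\frac{\|v\|_x}{1-r},\qquad \|g(y)-g(x)-H(x)(y-x)\|_x^*\le\frac{r^2}{1-r},\\ 0\le f(y)-f(x)-\langle g(x),y-x\rangle\le\frac{r^2}{1-r}.\end{gathered}\tag{2.3}$$
Let $\nu=\nu(x,\eta)=H(x)^{-1}(\eta c+g(x))$, so that the Newton step is $-\nu$. With $r=\|x-x(\eta)\|_x$,
$$r\le\frac{\|\nu\|_x}{1-\|\nu\|_x}\ \text{ if }\|\nu\|_x<1,\qquad \|\nu-(x-x(\eta))\|_x\le\frac{r^2}{1-r}\ \text{ if }r<1. \tag{2.4}$$

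We also need three facts from probability.

- **(P1)** Marginals of log-concave functions are log-concave. A log-concave variable with mean $0$ and variance $1$ has fourth moment at most $C$. See [6].
- **(P2)** If $T>0$ has density $p$, $a\ge0$, and $p(t)/t^a$ is log-concave, then $\operatorname{Var}T\le(\mathbb ET)^2/(a+1)$ [5, §3].
- **(P3)** The mean and a mode of a unimodal distribution differ by at most $\sqrt3$ standard deviations [14].

### 2.3. Inexact Newton oracles

**Definition 2.1.** An *$\varepsilon$-oracle* receives a query $(x,\eta)\in\mathbb R^n\times(0,\infty)$. If $x\notin\operatorname{int}K$, it returns a hyperplane separating $x$ from $\operatorname{int}K$. Otherwise it returns a vector $d$ with
$$\|d-\nu(x,\eta)\|_x\le\varepsilon\|\nu(x,\eta)\|_x. \tag{2.5}$$
In the latter case, an *extended* $\varepsilon$-oracle also returns $\tilde f,\tilde g,\tilde H$ with
$$|\tilde f-f(x)|\le\varepsilon,\qquad\|\tilde g-g(x)\|_x^*\le\varepsilon,\qquad(1-\varepsilon)H(x)\preceq\tilde H\preceq(1+\varepsilon)H(x), \tag{2.6}$$
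and a random point whose law is within total variation distance $\varepsilon$ of the Boltzmann distribution with mean $x$.

Condition (2.5) is the error model of [11]. A *method* is given $c$, $\varepsilon$, a tolerance $\bar\epsilon>0$, a number $\eta_0>0$, and a point $x_0$ that is $\frac18$-close to $x(\eta_0)$. In each *round* it submits at most $M$ queries and then receives the answers. Its computations are unrestricted and may be randomized. It *succeeds* if it outputs a point of $K$ with optimality gap at most $\bar\epsilon$. We put
$$R=\frac{n}{\eta_0\bar\epsilon}.$$
With $M=1$ and $\varepsilon\le1/6$, the bound of [11, Theorem 7.2] is $\lceil40\sqrt n\ln(6R/5)\rceil$ rounds.

## 3. A family of hard convex bodies

The objective will be a coordinate $t$, called the *height*. Each horizontal slice of the body is a product of simplices and a ball. As the height decreases, the simplices shrink from randomly chosen sides, which makes feasible points hard to guess. The ball forces every Boltzmann distribution to concentrate in height, so that the barrier reveals little about lower slices.

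### 3.1. Construction

Fix integers $N\ge1$, $k\ge3$ and $m\ge100kN^2$. Put
$$D=8N,\quad q=4^{-1/N},\quad h=1-q,\quad t_j=q^j,\quad a=m/4,\quad\beta=e^{-7k}.$$
Concavity of $s\mapsto1-4^{-s}$ gives $h\ge3/(4N)$. Hence
$$ah^2\ge14k,\qquad a\ge D^2. \tag{3.1}$$

Let $n=1+NkD+m$. Write $x=(t,y,z)\in\mathbb R\times\mathbb R^{NkD}\times\mathbb R^m$, and let $\langle c,x\rangle=t$. Split the coordinates of $y$ into $N$ *groups*, each consisting of $k$ *cells* of $D$ coordinates. A *pattern* for group $i$ is a $0/1$ vector with exactly one $1$ in each cell of that group, and zeros elsewhere. We also regard patterns as vectors in $\mathbb R^n$.

For each $j\ge1$, let $e_j$ be a pattern for the group $i\equiv j\pmod N$. For $J\in\{0,1,\dots,\infty\}$, define $K_J$ by the constraints
$$0\le t\le1,\qquad\|z\|_2^2\le t,\qquad y\ge\ell_J(t):=\sum_{j=1}^J\frac{(t_j-t)_+}{\sqrt{t_j}}\,e_j,$$
$$\sum_{l\in\text{cell}}y_l\le\sum_{j\equiv i}\sqrt{t_j}\quad\text{for each cell of each group }i.$$
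These sets are compact and convex, and they decrease with $J$. Put $K=K_\infty$. Then $K$ and $K_J$ coincide at heights $t\ge t_{J+1}$.

The slice of $K$ at height $t$ is the product of a ball of radius $\sqrt t$ and one simplex per cell. In group $i$, this simplex is a translate of $\{v\in\mathbb R^D:v\ge0,\ \sum_l v_l\le s_i(t)\}$, where
$$s_i(t)=\sum_{j\equiv i}\frac{\min\{t,t_j\}}{\sqrt{t_j}},\qquad \tfrac12\sqrt t\le s_i(t)\le4\sqrt t. \tag{3.2}$$
The upper bound follows by summing two geometric series of ratio $1/2$. For the lower bound, use an index $j\equiv i$ with $t/4\le t_j\le t$. Thus $K$ is a convex body, and the optimal value is $0$.

**Lemma 3.1.** *Fix $e_1,\dots,e_{j-1}$ and a point $x$ of height $t\le t_{j+1}$. If $e_j$ is uniformly random, then $\Pr[x\in K_j]\le2^{-k}$.*

*Proof.* We may assume $x\in K_{j-1}$, so that $v=y-\ell_{j-1}(t)\ge0$. In each cell of the group $i\equiv j$, the entries of $v$ sum to at most
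$$\sum_{j'<j,\ j'\equiv i}\frac t{\sqrt{t_{j'}}}+\sum_{j'\ge j,\ j'\equiv i}\sqrt{t_{j'}}\le3\sqrt{t_j}.$$
If $x\in K_j$, the entry selected by $e_j$ is at least $(t_j-t)/\sqrt{t_j}\ge h\sqrt{t_j}$. At most $3/h\le D/2$ entries of the cell are that large. The selections in the $k$ cells are independent. ∎

### 3.2. Locality of the entropic barrier

**Lemma 3.2.** *Let $X$ have any Boltzmann distribution on any $K_J$. Let its height $T$ have density $p$ and mean $\bar t$. Then $\operatorname{Var}T\le\bar t^{\,2}/a$, and*
$$p(qt)\le\beta\,p(t)\qquad(0<t\le q\bar t).$$
*In particular, $\Pr[T\le q^2\bar t\,]\le\beta$.*

*Proof.* Let $\theta_z$ be the $z$-part of the parameter. By (P1), $p(t)$ is a log-concave function times $G(\sqrt t)$, where
$$G(\rho)=\int_{\|z\|_2\le\rho}e^{-\langle\theta_z,z\rangle}dz=\rho^m\int_{\|u\|_2\le1}\cosh(\rho\langle\theta_z,u\rangle)\,du.$$
By (P1), $\ln G$ is concave. The second formula gives $(\ln G)'(\rho)\ge m/\rho$. Therefore
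$$\frac{d^2}{dt^2}\ln G(\sqrt t)\le-\frac{(\ln G)'(\sqrt t)}{4t^{3/2}}\le-\frac a{t^2}.$$
So $\chi(t)=\ln p(t)-a\ln t$ is concave, and (P2) gives the variance bound.

By (P3) and (3.1), the mode of $p$ is at least $(1-\sqrt{3/a})\,\bar t\ge q\bar t$. For $t\le q\bar t$, the left derivative of $\chi$ at $t$ is therefore at least $-a/t$. Concavity gives $\chi(qt)\le\chi(t)+ah$, that is,
$$\ln p(qt)-\ln p(t)\le a\big(h+\ln(1-h)\big)\le-ah^2/2\le-7k.$$
Finally, $\Pr[T\le q^2\bar t\,]=q\int_0^{q\bar t}p(qt)\,dt\le\beta$. ∎

The next lemma holds for arbitrary convex bodies. Primes indicate objects that belong to $K'$.

**Lemma 3.3.** *Let $K\subset K'$, $x\in\operatorname{int}K$, $\theta=-g'(x)$ and $\alpha=P'_\theta(K'\setminus K)$. If $\alpha$ is below a suitable absolute constant, then $f'(x),g'(x),H'(x)$ satisfy (2.6) with $C\sqrt\alpha$ in place of $\varepsilon$. Moreover, $P'_\theta$ is within total variation distance $C\sqrt\alpha$ of $P_{-g(x)}$.*

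*Proof.* After an affine change of variables, $x=0$ and $H'(x)=I$. Let $X\sim P'_\theta$, and let $W=\langle u,X\rangle$ for a unit vector $u$. The Cauchy–Schwarz inequality and (P1) give
$$|\mathbb E[W\mathbf 1_{X\notin K}]|\le\sqrt\alpha,\qquad\mathbb E[W^2\mathbf 1_{X\notin K}]\le C\sqrt\alpha.$$
The distribution $P_\theta$ is $P'_\theta$ conditioned on $K$. So its mean $\bar x$ has Euclidean norm $O(\sqrt\alpha)$, and its covariance is $I+O(\sqrt\alpha)$ in operator norm.

By (2.1), $g(\bar x)=g'(x)$ and $H(\bar x)=I+O(\sqrt\alpha)$. Hence $\|x-\bar x\|_{\bar x}=O(\sqrt\alpha)$, and (2.3) gives the claims on the gradient and Hessian.

Also by (2.1) and (2.3), the relative entropy satisfies
$$\mathrm{KL}(P_{-g(x)}\|P_\theta)=f(x)+\langle\theta,x\rangle+A(\theta)=f(x)-f(\bar x)-\langle g(\bar x),x-\bar x\rangle=O(\alpha).$$
Since $A(\theta)=A'(\theta)+\ln(1-\alpha)$, this gives $f(x)-f'(x)=O(\alpha)$. The last claim follows from Pinsker's inequality, as $P_\theta$ and $P'_\theta$ are at total variation distance $\alpha$. ∎

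### 3.3. The central path

Lemma 3.3 controls absolute errors, which is not enough for (2.5) near the central path. There we use an expansion of $x(\eta)$ in which the patterns act as successive digits.

**Lemma 3.4.** *Let $\eta>0$ and $X=(T,Y,Z)\sim P_{\eta c}$ on $K$. Put $\bar t=\mathbb ET$, $\Lambda=N/\sqrt{\bar t}$ and $w_j=\mathbb E(t_j-T)_+/\sqrt{t_j}>0$.*

*(a) The law of $T$ does not depend on the patterns, and $x(\eta)=\xi_0+\sum_{j\ge1}w_je_j$ for a vector $\xi_0$ that does not depend on them.*

*(b) If $t_j\le q\bar t$, then $w_{j+1}\le\beta w_j$.*

*(c) Any two distinct patterns $e,e'$ satisfy $\|e\|_{x(\eta)}\le32\sqrt k\,\Lambda$ and $\|e-e'\|_{x(\eta)}\ge\Lambda$.*

*Proof.* (a) The density of $T$ on $(0,1]$ is
$$p(t)\propto e^{-\eta t}\,t^{2a}\prod_{i=1}^N s_i(t)^{kD}. \tag{3.3}$$
Given $T$, the pair $(Y,Z)$ is uniform on the slice. Thus $Z$ has mean zero, and each coordinate of $Y-\ell_\infty(T)$ in group $i$ has mean $\mathbb Es_i(T)/(D+1)$.

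(b) By Lemma 3.2,
$$\mathbb E(t_{j+1}-T)_+=q^2\int_0^{t_j}(t_j-t)\,p(qt)\,dt\le q^2\beta\,\mathbb E(t_j-T)_+.$$

(c) Let $V$ be uniform on $\{v\in\mathbb R^D:v\ge0,\ \sum_l v_l\le s\}$. Its inverse covariance matrix is $(D+1)(D+2)s^{-2}(I+\mathbf 1\mathbf 1^\top)$. It follows that, for every $l$ and $\phi$,
$$\operatorname{Var}V_l\le\frac{s^2}{D^2},\qquad\operatorname{Var}\langle\phi,V\rangle\ge\frac{s^2\phi_l^2}{2(D+1)(D+2)}\ge\frac{s^2\phi_l^2}{4D^2}.$$
The cells are independent given $T$. If $e$ is a pattern for group $i$, then (3.2) gives, for all $\phi\in\mathbb R^n$,
$$\operatorname{Var}\langle\phi,X\rangle\ge\frac{\mathbb Es_i(T)^2}{4D^2}\sum_{l\in\operatorname{supp}e}\phi_l^2\ge\frac{\bar t}{16kD^2}\langle\phi,e\rangle^2.$$
By (2.1) and duality, this is the first inequality.

For the second, let $l$ be a coordinate in which $e$ and $e'$ differ, say in group $i$. Its conditional mean given $T=t$ is $\mu(t)=\ell_\infty(t)_l+s_i(t)/(D+1)$. The two terms move in opposite directions, and neither changes by more than $s_i$ does. Since $s_i$ is concave and nondecreasing with $s_i(0)=0$,
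$$|\mu(t)-\mu(\bar t)|\le\frac{s_i(\bar t)}{\bar t}|t-\bar t|\le\frac{4|t-\bar t|}{\sqrt{\bar t}}.$$
Lemma 3.2 and (3.1) now give $\operatorname{Var}Y_l\le16\bar t/D^2+16\bar t/a\le\Lambda^{-2}$. Hence $\|e-e'\|_{x(\eta)}\ge(\operatorname{Var}Y_l)^{-1/2}\ge\Lambda$. ∎

Write $\xi_j=\xi_0+\sum_{j'\le j}w_{j'}e_{j'}$. Summing a geometric series gives
$$\|x(\eta)-\xi_j\|_{x(\eta)}\le64\sqrt k\,\beta\Lambda w_j\qquad\text{if }t_j\le q\bar t. \tag{3.4}$$

## 4. A lower bound for methods using inexact directions

**Theorem 4.1.** *There is an absolute constant $\gamma>0$ with the following property. Let $M\ge1$ and $\varepsilon\in(0,1)$ satisfy $\ln(2M/\varepsilon)\le\gamma n$, and let $R\ge25$. Suppose a method uses at most $Q$ rounds of $M$ queries. Suppose it succeeds with probability at least $1/2$ on every instance in $\mathbb R^n$ with this value of $R$, for every extended $\varepsilon$-oracle. Then*
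$$Q\ge\gamma\sqrt{\frac n{\ln(2M/\varepsilon)}}\;\ln R.$$

*Proof.* Take $k=\lceil C_0\ln(2M/\varepsilon)\rceil$ and $\omega=e^{-k}$, where $C_0$ is a large absolute constant. Then $k\ge3$, $2^k\ge2M$ and $\omega\le\varepsilon/100$. Moreover, Lemma 3.3 gives errors of at most $\omega^3$ whenever $\alpha\le\beta=\omega^7$.

Let $N=\lfloor\sqrt{n/(110k)}\rfloor$ and $m=n-1-8kN^2$. For small enough $\gamma$ we have $N\ge40$, and then $m\ge\max\{100kN^2,4n/5\}$. Choose the patterns independently and uniformly.

*The starting point.* Let $\eta_0=a$. The density (3.3) is then $t^a$ times a nondecreasing function, so $\bar t\ge(a+1)/(a+2)\ge q$. Hence $t_2\le q\bar t$ and $\Lambda\le2N$. Also $w_2\le\sqrt{\operatorname{Var}T}/q\le1/(2N)$. By (3.4), the point $x_0=\xi_2$ is $64\sqrt k\beta$-close to $x(\eta_0)$, and $64\sqrt k\beta<1/8$. This point depends only on $e_1$ and $e_2$.

*The oracle.* The oracle reads the patterns in order, and only as far as it needs them. Consider a query $(x,\eta)$ of height $t$. If $x\notin\operatorname{int}K_0$, it returns a separating hyperplane for $K_0$. Otherwise, let $j_*$ be the least index with $t_{j_*}\le t$, and proceed as follows.

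1. For $j=1,\dots,j_*$, test whether $x\in\operatorname{int}K_j$. At the first failure, return a separating hyperplane for $K_j$ and stop.
2. Put $K'=K_{j_*+1}$. Report $f'(x),g'(x),H'(x)$ and a sample from $P'_{-g'(x)}$. Let $\nu'=H'(x)^{-1}(\eta c+g'(x))$, and let $\|\cdot\|'$ be the norm defined by $H'(x)$. If $\|\nu'\|'\ge\omega$, return $d=\nu'$.
3. Otherwise, use the notation of Lemma 3.4 for this $\eta$. Find the least $j\ge j_*+2$ with
$$\|x-\xi_j\|'\ge\Lambda w_j/4, \tag{4.1}$$
and return $d=x-\xi_j$. If there is no such $j$, then $x=x(\eta)$; return $d=0$.

*The answers are admissible.* If step 2 is reached, then $x\in\operatorname{int}K$, because $K$ and $K_{j_*}$ coincide near $x$. The set $K'\setminus K$ lies below height $t_{j_*+2}\le q^2t$. By Lemmas 3.2 and 3.3, the data reported in step 2 have errors of at most $\omega^3$. The identity
$$\nu-\nu'=H(x)^{-1}\big[(H'(x)-H(x))\nu'+g(x)-g'(x)\big]$$
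then gives
$$\|\nu-\nu'\|_x\le\omega^3(\|\nu'\|_x+1). \tag{4.2}$$
If $\|\nu'\|'\ge\omega$, the right side is at most $3\omega^2\|\nu'\|_x$, and (2.5) follows.

In step 3, (4.2) gives $\|\nu\|_x\le2\omega$. Put $v=x-x(\eta)$ and $r=\|v\|_x$. By (2.4),
$$r\le3\omega,\qquad\|\nu-v\|_x\le4\omega r.$$
In particular, the norms $\|\cdot\|'$ and $\|\cdot\|_{x(\eta)}$ agree within a factor $2$. Also $|t-\bar t|\le\sqrt{\operatorname{Var}T}\le h\bar t$, so $qt\le\bar t$. Thus $t_j\le q\bar t$ for all $j\ge j_*+2$.

For the index $j$ found in step 3, (3.4) and (4.1) yield
$$\|d-v\|'\le128\sqrt k\,\beta\Lambda w_j\le512\sqrt k\,\beta\|d\|'\le\omega\|d\|'.$$
It follows that $\|d-v\|_x\le3\omega r$. Hence $\|d-\nu\|_x\le7\omega r\le8\omega\|\nu\|_x$, which proves (2.5).

*Each round reads few patterns.* Fix a query with $x\in\operatorname{int}K_0$; other queries read nothing. Let $E_j$ be the event that answering it requires $e_{j+1}$. This event is determined by $e_1,\dots,e_j$. We claim that
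$$\Pr[E_j\mid e_1,\dots,e_{j-1}]\le2^{-k}\qquad\text{if }|j-j_*|\ge2. \tag{4.3}$$

If $j\le j_*-2$, then $t<t_{j+1}$ and $E_j$ implies $x\in K_j$. So Lemma 3.1 applies.

If $j\ge j_*+2$, then $E_j$ implies that step 3 is reached and that (4.1) fails at $j$. The earlier patterns determine both the norm $\|\cdot\|'$ and whether step 3 is reached. If it is reached, Lemma 3.4(c) shows that different values of $e_j$ give points $\xi_j$ at least $\Lambda w_j/2$ apart in this norm. So (4.1) fails for at most one of the $D^k$ values. This proves (4.3).

Suppose that $J$ patterns have been read before some round. Given the history, the unread patterns are still independent and uniform. For $s\ge4$, by (4.3), the probability that the round reads more than $s$ new patterns is at most
$$M\,2^{-k(s-3)}\le2^{-(s-3)}.$$
A round therefore reads at most $5$ new patterns in expectation. The total number $J_Q$ read after $Q$ rounds satisfies $\mathbb EJ_Q\le2+5Q$.

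*Conclusion.* Let $L=\lfloor\frac N2\log_4R\rfloor$. Then
$$\bar\epsilon=\frac{4n}{mR}\le\frac5R\le R^{-1/2}\le t_L.$$
If $J_Q\le L-2$, a successful output lies in $K_{J_Q+1}$ and has height at most $t_{J_Q+2}$. By Lemma 3.1, this has conditional probability at most $2^{-k}\le1/4$.

Consequently $\Pr[J_Q\ge L-1]\ge1/4$, and so $2+5Q\ge(L-1)/4$. Since $N\ge40$,
$$Q\ge\frac{L-9}{20}\ge\frac N{80}\log_4R.$$
The definition of $N$ gives the result. ∎

For $M=1$ and fixed $\varepsilon>0$, Theorem 4.1 matches the order of [11, Theorem 7.2].

This conclusion also covers variant B of [11], which models the Abernethy–Hazan method. That variant uses the direction $H(x(\eta))^{-1}H(x)\nu(x,\eta)$ at points that are $\frac18$-close to $x(\eta)$. To any fixed relative accuracy, such a direction can be assembled from a bounded number of extended queries of a higher fixed accuracy. One queries $x$, approaches $x(\eta)$ by Newton steps (Lemma 5.1 below), and reads the Hessian there.

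## 5. Complexity of an extrapolation method using inexact directions

In this section $K$ is an arbitrary convex body. We assume $e^{-n/400}\le\varepsilon\le1/8$ and put $b=\ln(1/\varepsilon)$. The central path is a quotient of two entire functions, and we will extrapolate the numerator and denominator separately.

### 5.1. Newton steps and interpolation

**Lemma 5.1.** *Let $x$ be $\rho$-close to $x(\eta)$ with $\rho\le1/8$, and let $d$ satisfy (2.5). Then $x-d$ is $2\rho(\rho+\varepsilon)$-close to $x(\eta)$.*

*Proof.* By (2.3), $r=\|x-x(\eta)\|_x\le8\rho/7$. By (2.4) and (2.5), $\|x-d-x(\eta)\|_x\le r(r+\varepsilon)/(1-r)$. Passing to the norm at $x(\eta)$ costs a factor of at most $8/7$. Finally, $\frac76(\frac87)^3<2$. ∎

Thus $O(\ln b)$ steps turn a $\frac18$-close point into an $\varepsilon$-close one. Each further step gains a factor $4\varepsilon\le\varepsilon^{1/3}$.

The following standard estimate is proved in Appendix A.

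**Lemma 5.2.** *Let $\varphi$ be holomorphic on a neighborhood of the disc $|\zeta-u_0|\le5s$, where $u_0$ is real, and let $|\varphi|\le B$ on that disc. Suppose the values $\varphi(u_0+is/L)$, $i=0,\dots,L$, are known up to error $\delta$. The polynomial of degree at most $L$ through these data differs from $\varphi$ by at most $2^{-L}B+11^L\delta$ on $[u_0,u_0+2s]$.*

### 5.2. Extending a segment of the central path

Given a base value $\eta$, write $\eta_u=(1+u/\sqrt n)\eta$ and $x^u=x(\eta_u)$. We have $dx^u/du=-\eta H(x^u)^{-1}c/\sqrt n$. By (2.2), this vector has local norm at most $1$ for $u\ge0$. Integrating the first inequality in (2.3) gives, for $u,u'\ge0$,
$$\|v\|_{x^u}\le e^{|u-u'|}\|v\|_{x^{u'}},\qquad\|x^u-x^{u'}\|_{x^u}\le e^{|u-u'|}-1. \tag{5.1}$$
A *$\rho$-predictor on $[0,s]$* is a formula that gives, without further queries, a point $\rho$-close to $x^u$ for every $u\in[0,s]$.

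**Lemma 5.3.** *Let $0<s\le\sqrt b$. From an $\varepsilon$-predictor on $[0,s]$ one can construct an $\varepsilon$-predictor on $[0,2s]$ in $O(1)$ rounds of $O(b^{3/2})$ queries. From a $\frac18$-predictor, $O(\ln b)$ such rounds suffice.*

*Proof.* We will use integers $L_1,L_2=O(b)$ and a tolerance $\delta=e^{-O(b)}\le1$, all fixed at the end. Take $L_1+1$ equally spaced nodes in $[0,s]$. Also cut $[0,s]$ into $\lceil50s\rceil$ equal pieces, and take $L_2+1$ equally spaced nodes in each. This gives $O(b^{3/2})$ nodes.

At all nodes in parallel, apply Newton steps to the predicted point until the result $\hat x^u$ is $\delta$-close to $x^u$. By Lemma 5.1, the stated number of rounds suffices. No other queries are made.

Put $\bar x=\hat x^0$. For $X\sim P_{\eta c}$, let $W=\eta\langle c,X-\bar x\rangle/\sqrt n$, and define the entire functions
$$F(\zeta)=\mathbb E\,e^{-\zeta W},\qquad V(\zeta)=\mathbb E\big[(X-\bar x)e^{-\zeta W}\big].$$
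For real $u>-\sqrt n$, with $\psi=\ln F$,
$$x^u=\bar x+\frac{V(u)}{F(u)},\qquad\psi'(u)=-\frac{\eta\langle c,x^u-\bar x\rangle}{\sqrt n}. \tag{5.2}$$

*Growth estimates.* We have $\psi(0)=0$, and $|\psi'(0)|\le1$ by (2.2). For $u\ge-\sqrt n/2$,
$$0\le\psi''(u)=\operatorname{Var}_{\eta_uc}W\le(\eta/\eta_u)^2\le4,\qquad\text{so}\qquad-|u|\le\psi(u)\le|u|+2u^2. \tag{5.3}$$
Let $\|\phi\|^*_{x(\eta)}\le1$. The Cauchy–Schwarz inequality gives $|\langle\phi,V(\zeta)\rangle|^2\le2F(2\operatorname{Re}\zeta)$. Also $|F(\zeta)|\le F(\operatorname{Re}\zeta)$. Since $10s\le\sqrt n/2$, we obtain
$$|F(\zeta)|\le e^{Cb},\qquad|\langle\phi,V(\zeta)\rangle|\le e^{Cb}\qquad(|\zeta|\le5s). \tag{5.4}$$

*Recovering $F$ on $[0,s]$.* Fix $u\in[0,s]$ and let $G(\zeta)=e^{-\zeta\psi'(u)}F(u+\zeta)/F(u)$. Then $G(0)=1$ and $G'(0)=0$. By (5.3), $|G(\zeta)|\le G(\operatorname{Re}\zeta)\le e^{1/2}$ for $|\zeta|\le1/2$.

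The Schwarz lemma gives $|G(\zeta)-1|\le12|\zeta|^2$ on this disc. Hence $\ln G$ is holomorphic and bounded by $1$ for $|\zeta|\le1/5$. By Cauchy's estimate, $\psi'=F'/F$ is holomorphic and bounded by $11+4s$ on the disc of radius $1/10$ about $u$.

By (5.2) and (2.2), the point $\hat x^u$ determines $\psi'(u)$ up to error $\delta$. Apply Lemma 5.2 to $\psi'$ on each piece, and integrate the resulting polynomials from $0$. This determines $\psi$ on $[0,s]$ up to error
$$\delta_1=s\big((11+4s)2^{-L_2}+11^{L_2}\delta\big).$$

*Extrapolating.* Our choices will ensure $\delta_1\le1$. Use $F=e^\psi$ and $V(u)=F(u)(x^u-\bar x)$ at the first $L_1+1$ nodes. By (5.1) and (5.4), we obtain $F$ and $V$ there up to error $e^{Cb}(\delta+\delta_1)$, where vectors are measured in $\|\cdot\|_{x(\eta)}$.

Let $\hat F,\hat V$ be the polynomials of degree at most $L_1$ through these data. Apply Lemma 5.2 to $F$ and to each $\langle\phi,V\rangle$, using (5.4). On $[0,2s]$, the errors in $\hat F$ and $\hat V$ are at most
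$$\delta_2=e^{Cb}\big(2^{-L_1}+11^{L_1}(\delta+\delta_1)\big).$$
On this interval $F\ge e^{-2s}$ by (5.3), and $\|V/F\|_{x(\eta)}\le e^{2s}$ by (5.1). If $\delta_2\le e^{-2s}/2$, it follows from (5.1) that
$$\bar x+\hat V(u)/\hat F(u)$$
is $4e^{6s}\delta_2$-close to $x^u$. This formula is the new predictor.

It remains to ensure $\delta_1\le1$ and $4e^{6s}\delta_2\le e^{-b}$. Recall that $s\le b$. First take $L_1=\lceil C_1b\rceil$, then $L_2=\lceil C_2b\rceil$, and then $\delta=e^{-C_3b}$. Choosing each absolute constant large enough in terms of the previous ones gives both inequalities. ∎

### 5.3. The method and its complexity

**Algorithm 5.1** (extrapolation method with inexact directions).

1. Set $\eta=\eta_0$ and take one Newton step from $x_0$. Use the result as a constant predictor on $[0,1/32]$.
2. Apply Lemma 5.3 repeatedly to obtain an $\varepsilon$-predictor on $[0,\sqrt b]$.
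3. While $\eta<2n/\bar\epsilon$: extend the predictor to $[0,2\sqrt b]$ by Lemma 5.3, and replace the base value $\eta$ by $(1+\frac12\sqrt{b/n})\eta$.
4. Return the predicted point at $u=0$.

**Theorem 5.4.** *Let $e^{-n/400}\le\varepsilon\le1/8$ and $R\ge2$. For every convex body in $\mathbb R^n$ and every $\varepsilon$-oracle, Algorithm 5.1 succeeds. It makes $O(\ln^{3/2}(1/\varepsilon))$ queries per round, and the number of rounds is*
$$O\left(\sqrt{\frac n{\ln(1/\varepsilon)}}\,\ln R+\ln\ln\frac1\varepsilon\right).$$

*Proof.* By Lemma 5.1, step 1 produces a point $\frac1{16}$-close to $x(\eta_0)$. By (5.1), this is a $\frac18$-predictor on $[0,1/32]$, since $\frac{17}{16}e^{1/32}-1<\frac18$.

Step 2 applies Lemma 5.3 a total of $O(\ln b)$ times. The first application takes $O(\ln b)$ rounds, and each later one takes $O(1)$.

Put $\sigma=\sqrt{b/n}\le1$. Since $(1+\sigma/2)(1+\sigma)\le1+2\sigma$, the predictor still covers $[0,\sqrt b]$ after each change of base in step 3. The loop stops after $O(\sigma^{-1}\ln R)$ passes, each taking $O(1)$ rounds.

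The output is $\varepsilon$-close to $x(\eta)$, so it lies in $K$. By (2.2), its optimality gap is at most $(n+\varepsilon\sqrt n)/\eta\le\bar\epsilon$. ∎

**Corollary 5.5.** *There are absolute constants $\gamma',C'>0$ such that the following holds. Suppose that*
$$e^{-\gamma'n}\le\varepsilon\le\tfrac18,\qquad C'\ln^{3/2}(1/\varepsilon)\le M\le C'/\varepsilon,\qquad R\ge n.$$
*Then the optimal worst-case number of rounds is $\Theta\big(\sqrt{n/\ln(1/\varepsilon)}\,\ln R\big)$. This holds for deterministic and randomized methods, and for ordinary and extended oracles.*

*Proof.* In this range $\ln(2M/\varepsilon)=O(b)$ and $\ln b\le\ln R$. For small $\gamma'$, the hypotheses of Theorems 4.1 and 5.4 both hold. ∎

An exact oracle is also an $e^{-n/400}$-oracle. Hence $O(\ln(nR))$ rounds of $O(n^{3/2})$ exact directions suffice; for bounded $n$, the short step method already achieves this. With the same number of directions per round and $\varepsilon=n^{-O(1)}$, Theorem 4.1 requires $\Omega(\sqrt{n/\ln n}\,\ln R)$ rounds. In this parallel setting, the polynomial dependence of the number of rounds on $n$ is thus caused by inexactness.

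## 6. Concluding remarks

For the entropic barrier and fixed positive error, the iteration bound of de Klerk, Glineur and Taylor can be improved only in its constant. Corollary 5.5 determines how many rounds can be saved by using more accurate directions.

Algorithm 5.1 saves rounds, not total work, and it treats each Newton direction as an oracle call. We have not accounted for the cost of producing accurate directions by sampling. Also, for $M=1$ and $\varepsilon\to0$, a factor of order $\sqrt{\ln(1/\varepsilon)}$ remains between Theorem 4.1 and the short step bound. We do not know whether a purely sequential method can profit from very accurate directions.

## Appendix A. Proof of Lemma 5.2

After a translation and a rescaling, $u_0=0$ and $s=1$. Let $\Pi(\zeta)=\prod_{i=0}^L(\zeta-i/L)$ and $u\in[0,2]$. For exact data, Hermite's formula gives the interpolation error as
$$\frac1{2\pi\mathrm i}\oint_{|\zeta|=5}\frac{\Pi(u)}{\Pi(\zeta)}\,\frac{\varphi(\zeta)}{\zeta-u}\,d\zeta.$$
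Here $|\Pi(u)|\le2^{L+1}$, $|\Pi(\zeta)|\ge4^{L+1}$ and $|\zeta-u|\ge3$. So this error is at most $\frac53\,2^{-L-1}B\le2^{-L}B$.

The $i$th Lagrange basis polynomial has absolute value at most $(2L)^L/(i!\,(L-i)!)$ at $u$. These bounds sum to $(4L)^L/L!\le(4e)^L\le11^L$. The errors in the data therefore contribute at most $11^L\delta$. ∎
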